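\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Latent Capacity Region Under Partial Symmetry: A Cube-Root Law for Interference-Free Rate Conversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The latent capacity region of a rate vector consists of the rate vectors achievable on every $K$-receiver broadcast channel that supports the given one. Tian determined this region for symmetric rates and showed that rate transfer and erasure coding attain it. We determine how much of this conclusion survives under weaker symmetry. Call a rate vector $s$-symmetric if its receiver sets of each cardinality form a weighted $s$-design. Then $s=K$ is Tian's setting and $s=0$ is no restriction. We allow any sequence of rate transfers and of superposition codes in which each receiver decodes all the messages mixed into its symbols. For $s$-symmetric given and target vectors, the worst-case factor by which these operations fall short of the latent capacity region is $(K/(s+1))^{1/3}$, up to a factor $O(\log K)$ in either direction. The lower bound is an example in which Reed--Muller codes align the interference. The upper bound includes a linear scheme that comes within a factor $6(K\log 8K)^{1/3}$ of the cut-set bound for all rate vectors.
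\end{abstract}
\begin{IEEEkeywords}
Broadcast channel, combination network, common message, interference alignment, superposition coding.
\end{IEEEkeywords}

\section{Introduction}

A code for a broadcast channel can be used for traffic other than that for which it was designed. A bit common to two receivers can carry private data for either of them, and two private bits can carry one common bit. Such conversions need no knowledge of the channel. Grokop and Tse \cite{GT} asked for all of them, with one message for every subset of the $K$ receivers. Tian \cite{Tian} named the resulting set of rate vectors the \emph{latent capacity region}.

Two cases with a complete set of messages are well understood. For three receivers, sixteen operations generate the region \cite{GT}. For any number of receivers, if rates depend only on the cardinality of the receiver set, then splitting messages and applying maximum distance separable (MDS) codes is optimal \cite{Tian}. Salimi, Liu and Cui \cite{SLC} developed generalized cut-set bounds for these problems. Romero and Varanasi \cite{RV16}, \cite[Sec.~IV-C]{RV20} recovered both forward parts from one scheme, rate splitting with superposition coding. For two nested messages, Saeedi Bidokhti, Prabhakaran and Diggavi \cite{BPD} found small networks on which one round of that scheme is insufficient, and improved it by pre-encoding and block Markov coding. Another special message set is solved in \cite{SV}.

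The operations of \cite{GT,Tian,RV16} are \emph{interference-free}: after the messages have been relabeled, every receiver decodes all the messages that enter its symbols. Tian remarked that other processing might be useful, although the symmetric problem does not call for it. We ask how much symmetry is needed for interference-free operations to suffice, and how much they lose when there is less.

We measure symmetry by its order $s$. A rate vector is $s$-symmetric if, for every $j$, the total rate of the $j$-receiver messages shared by a group of at most $s$ receivers depends only on the size of the group. Order one means that all receivers have the same traffic profile, order two says the same of pairs, and order $K$ is the assumption of \cite{Tian}. We prove that the worst-case loss at order $s$ is
\begin{align*}
\left(\frac{K}{s+1}\right)^{1/3}
\end{align*}
up to logarithmic factors. In particular, the loss is polynomial in $K$ even when any $K^{0.99}$ receivers see a perfectly symmetric problem. On the positive side, three interference-free operations approximate every latent capacity region within $O((K\log K)^{1/3})$. We know of no example in the literature in which the loss of these operations grows with $K$, and of no published general guarantee of order below $\sqrt K$.

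The proofs borrow several ideas. Decoding a Reed--Muller code along lines is standard in locally decodable and batch codes \cite{IKOS}. Braverman and He \cite{BHe} used locally decodable codes to separate coding from routing in undirected networks, and interference alignment in noiseless networks is studied in \cite{MCJ}. The set function in our converse is a variant of the truncated matroids of Balcan and Harvey \cite{BH}, where the exponent $1/3$ arises in a learning problem. Those matroids are far from coverage functions \cite{DDSSS}, which by duality separates interference-free operations from the cut-set bound. That bound is not achievable in general, so our task is to place such a matroid on a set system that also carries a good code. To make the example exactly $s$-symmetric we adapt an argument of Alon and Lovett \cite{AL}. The forward part uses sampling in the manner of \cite{GPRS}, and weights analogous to those of Lewis \cite{Lewis}.

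\section{Problem Definition and Preliminaries}

The receivers form the set $\cI_K=\{1,\ldots,K\}$, and $\log$ has base two. A rate vector $\bR$ assigns a rate $R_A\geq0$ to each nonempty $A\subseteq\cI_K$. The messages $W_A$ are independent and uniform, and receiver $k$ must decode $\cW_k=\{W_A:k\in A\}$. The capacity region $\cC_p$ of a broadcast channel $p$ is the closure of the set of rate vectors achievable with vanishing average error probability. As in \cite{Tian}, channels may have memory.

\begin{definition}
The latent capacity region implied by $\bR^*$ is $\cC(\bR^*)=\bigcap_{p:\,\bR^*\in\cC_p}\cC_p$.
\end{definition}

One channel in this intersection is the \emph{deterministic channel}, or combination network, of $\bR^*$. In $n$ uses it delivers a string $X_B$ of $\lfloor nR^*_B\rfloor$ bits to the receivers in $B$, so that receiver $k$ observes $Y_k=\{X_B:k\in B\}$. Hence $\cC(\bR^*)$ lies in the cut-set region $\cO(\bR^*)$, given by
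\begin{align}
\sum_{A:\,A\cap T\neq\emptyset}R_A\leq\sum_{B:\,B\cap T\neq\emptyset}R^*_B,\qquad T\subseteq\cI_K.\label{eq:cut}
\end{align}

\begin{definition}
A rate vector $\bR$ is $s$-symmetric if, for all $j\in\cI_K$ and $|T|\leq s$, the sum
\begin{align}
\sum_{A\supseteq T,\ |A|=j}R_A\label{eq:moment}
\end{align}
depends only on $j$ and $|T|$. It is symmetric if $R_A$ depends only on $|A|$, which is the case $s=K$.
\end{definition}

\begin{definition}
There is a \emph{transfer step} from $\bP$ to $\bQ$ if there are numbers $r_{B,A}\geq0$, indexed by $A\subseteq B$, such that
\begin{align}
\sum_A r_{B,A}\leq P_B,\qquad \sum_B r_{B,A}\geq Q_A\label{eq:flow}
\end{align}
for all $B$ and $A$. There is a \emph{superposition step} from $\bP$ to $\bQ$ if, separately for each receiver $k$, there are numbers $r^k_{B,A}\geq0$, indexed by $k\in B\subseteq A$, that satisfy (\ref{eq:flow}) for all $B$ and $A$ containing $k$. We write $\bP\to\bQ$ if a finite sequence of steps leads from $\bP$ to $\bQ$. The region $\cS(\bR^*)$ is the closure of $\{\bR:\bR^*\to\bR\}$.
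\end{definition}

The relation $\to$ is preserved by scaling and by addition. A transfer step only relabels data. In a superposition step, the symbols for $B$ are linear combinations of the messages $W_A$ with $A\supseteq B$. The combination network scheme of \cite[Sec.~IV-C]{RV20} is one superposition step followed by one transfer step.

For integer vectors, a \emph{linear conversion} from $\bP$ to $\bQ$ is a linear map over a finite field with the following property. It encodes $Q_A$ message symbols for each $A$ into $P_B$ symbols for each $B$, and the symbols with $B\ni k$ determine the messages with $A\ni k$, for every $k$. The next lemma, proved in Appendix~\ref{app:steps}, gives the steps their operational meaning.

\begin{lemma}\label{lem:oper}
\begin{enumerate}
\item[(i)] If there are linear conversions from $\bP_i$ to $\bQ_i$ for finitely many $i$, and $w_i\geq0$, then $\sum_iw_i\bQ_i\in\cC(\sum_iw_i\bP_i)$.
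\item[(ii)] $\cS(\bR^*)\subseteq\cC(\bR^*)$.
\item[(iii)] Suppose that a sequence of codes, linear or not, achieves $\bQ$ on the deterministic channel of $\bP$, and that $H(Y_k|\cW_k)=o(n)$ for every $k$. Then there is a superposition step from $\bP$ to $\bQ$.
\end{enumerate}
\end{lemma}

We shall use Tian's theorem in the following form. Let $\bE_j$ be the symmetric vector of total rate one on the sets of cardinality $j$. The down-exchange of \cite{Tian} turns $\bE_i$ into $\bE_j$ for $j<i$, and is a transfer step. The up-exchange turns $\bE_i$ into $(i/j)\bE_j$ for $j>i$, and is a superposition step.

\begin{lemma}[{\cite[Theorems 1 and 2]{Tian}}]\label{lem:tian}
If $\bR^*$ and $\bR$ are symmetric and $\bR$ is in the capacity region of the deterministic channel of $\bR^*$, then up- and down-exchanges give $\bR^*\to\bR$.
\end{lemma}

Our converse rests on the familiar fact that a submodular cost has shares that decrease as the group grows \cite{MS}.

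\begin{lemma}\label{lem:inv}
Let $f$ be a nondecreasing submodular function on the subsets of $\cI_K$ with $f(\emptyset)=0$. Every $\bR\in\cS(\bR^*)$ satisfies $\sum_AR_Af(A)\leq\sum_BR^*_Bf(B)$.
\end{lemma}
\begin{IEEEproof}
It suffices to consider one step from $\bP$ to $\bQ$. For a transfer step, use monotonicity. For a superposition step, put $\xi_k(A)=f(A\cap\cI_k)-f(A\cap\cI_{k-1})$. Then $f(A)=\sum_{k\in A}\xi_k(A)$, and $0\leq\xi_k(A)\leq\xi_k(B)$ for $k\in B\subseteq A$. Hence
\begin{align*}
\sum_{A\ni k}Q_A\xi_k(A)\leq\sum_{B,A}r^k_{B,A}\,\xi_k(B)\leq\sum_{B\ni k}P_B\xi_k(B).
\end{align*}
Now sum over $k$.
\end{IEEEproof}

\section{Main Result}

Let $\Gamma(K,s)$ be the infimum of the numbers $\lambda>0$ such that $\bR\in\lambda\cS(\bR^*)$ whenever $\bR^*$ and $\bR$ are $s$-symmetric and $\bR\in\cC(\bR^*)$. Taking $\bR=\bR^*=\bE_1$ and $f(A)=|A|$ shows that $\Gamma(K,s)\geq1$. Lemma~\ref{lem:tian} gives $\Gamma(K,K)=1$.

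\begin{theorem}\label{thm:main}
For all $K\geq2$ and $0\leq s\leq K$,
\begin{align}
\frac{1}{128\lceil\log K\rceil}\left(\frac{K}{s+1}\right)^{1/3}\leq\Gamma(K,s)\leq
\begin{cases}
6\,(K\log 8K)^{1/3},& s\leq1,\\
32\,(K/s)^{1/3},& s\geq2.
\end{cases}\label{eq:main}
\end{align}
\end{theorem}

We call the upper bound the forward part and the lower bound the converse part. For $s\leq1$, the forward part follows from an approximation of the entire region.

\begin{theorem}\label{thm:approx}
For every rate vector $\bR^*$,
\begin{align*}
\frac{1}{6\,(K\log 8K)^{1/3}}\,\cO(\bR^*)\subseteq\cS(\bR^*)\subseteq\cC(\bR^*)\subseteq\cO(\bR^*).
\end{align*}
Three steps suffice for the first inclusion.
\end{theorem}

\textit{Example:} Unit rates on the seven lines of the Fano plane form a $2$-symmetric vector with $K=7$ that is not symmetric. Theorem~\ref{thm:main} shows that this kind of balance between pairs of receivers does not improve the exponent $1/3$. A bounded loss is guaranteed when $s=\Omega(K)$, and it requires $s=\Omega(K/\log^3K)$.

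\textit{Example:} Unit rates on $\{1,3\}$, $\{2,4\}$, $\{3,4\}$ give unit rates on $\{1,3,4\}$, $\{2,3,4\}$ in one superposition step. The three symbols carry the two messages and their sum. Thus a step may mix different messages, which the exchanges of \cite{Tian} never do. Section~\ref{sec:RM} shows that Theorem~\ref{thm:approx} would be false without such mixing.

The converse part is a statement about $\cS$. It does not apply to single-letter superposition bounds with arbitrary auxiliary variables, in which receivers may leave interference undecoded.

\section{Proof of the Forward Part of Theorem~\ref{thm:main}}

The scheme delivers each message to a random group of extra receivers. This costs rate, but it lets many messages share a symbol, because the receivers of that symbol now decode all of them. The randomness only describes how rates are split.

\subsection{Three Steps From Random Sets}

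Suppose that each $A$ is given a random set $C_A\supseteq A$. Suppose also that each $k\in C_A$ is given random sets $D_{A,k}$ and $B_{A,k}$ with
\begin{align*}
k\in D_{A,k}\subseteq B_{A,k}\cap C_A.
\end{align*}
We call $B_{A,k}$ the \emph{parent} of $D_{A,k}$. For a target vector $\bR$, put
\begin{align*}
\ell(B,D)=\max_k\sum_AR_A\Pr\{k\in C_A,\ B_{A,k}=B,\ D_{A,k}=D\},
\end{align*}
and call $\sum_D\ell(B,D)$ the \emph{load} on $B$. When the sets are chosen by cases, the load is at most the sum of the loads of the cases.

\begin{lemma}\label{lem:three}
If the load on every $B$ is at most $\lambda R^*_B$, then $\lambda\bR^*\to\bR$ in three steps.
\end{lemma}
\begin{IEEEproof}
Let $P_D=\sum_B\ell(B,D)$ and $Q_C=\sum_AR_A\Pr\{C_A=C\}$. There are transfer steps from $\lambda\bR^*$ to $\bP$ and from $\bQ$ to $\bR$. For $k\in D\subseteq C$, let
\begin{align*}
r^k_{D,C}=\sum_AR_A\Pr\{C_A=C,\ D_{A,k}=D\}.
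\end{align*}
The sum over $D$ is $Q_C$, and the sum over $C$ is at most $P_D$. This gives a superposition step from $\bP$ to $\bQ$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:approx}}

Only the first inclusion remains to be proved. Fix $\bR\in\cO(\bR^*)$. If a receiver lies in no set with $R^*_B>0$, then by (\ref{eq:cut}) it lies in no set with $R_A>0$. Such receivers can be deleted, so we assume there are none. The next lemma, proved in Appendix~\ref{app:lemmas}, supplies weights that take the place of symmetry.

\begin{lemma}\label{lem:weights}
There are positive numbers $u_k,v_k$ with $v_k\leq2u_k$ such that, writing $\|A\|=(\sum_{k\in A}u_k)^{1/2}$, we have for all $k$
\begin{align*}
\sum_{B\ni k}\frac{R^*_Bv_k}{\|B\|}=1,\qquad\sum_{A\ni k}\frac{R_Av_k}{\|A\|}\leq2,\qquad\sum_AR_A\|A\|\leq K.
\end{align*}
\end{lemma}

Define
\begin{align*}
\gamma=(K\log8K)^{1/3},\qquad\eta=\frac{2K}{\gamma^2},\qquad\delta_B=\frac{\gamma}{\|B\|},\qquad\pi_{k,B}=\frac{R^*_Bv_k}{\|B\|}\quad(k\in B).
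\end{align*}
Let $\tau_A$ be the number of the form $2^i$, $i\in\mathbb{Z}$, in $[\gamma\|A\|/K,\,2\gamma\|A\|/K)$. Lemma~\ref{lem:weights} gives $\sum_{B\ni k}\pi_{k,B}=1$ and
\begin{align}
\sum_AR_A\tau_A&\leq2\gamma,\label{eq:time}\\
\pi_{k,B}\sum_{A\ni k}\frac{R_A}{\tau_A\delta_B}&\leq\eta R^*_B.\label{eq:eta}
\end{align}

Take disjoint intervals $\Omega_B$ of lengths $R^*_B$. Let $\Omega$ be their union, and let $\Omega(k)=\bigcup_{B\ni k}\Omega_B$.

\begin{lemma}\label{lem:split}
Every $B$ has a partition $B=H_B\cup L_B$ with two properties. First, there are pairwise disjoint sets $\Omega_{B,k}\subseteq\Omega(k)$, $k\in H_B$, each of measure $\delta_B$. Second, with $\max\emptyset=0$,
\begin{align}
\sum_AR_A\max_{k\in A\cap L_B}\pi_{k,B}\leq2\gamma R^*_B.\label{eq:light}
\end{align}
\end{lemma}
\begin{IEEEproof}
Fix $B$ and go through its elements in nonincreasing order of $v_k$. If the unused part of $\Omega(k)$ has measure at least $\delta_B$, use a subset $\Omega_{B,k}$ of that measure and put $k$ in $H_B$. Otherwise use all of it and put $k$ in $L_B$.

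For $\theta>0$, the set $B_\theta=\{k\in B:v_k>\theta\}$ is an initial segment of the order. Once it has been processed, the used part has measure at most $\delta_B|B_\theta|$ and contains $\Omega(k)$ for every $k\in T=L_B\cap B_\theta$. So the right side of (\ref{eq:cut}) for this $T$ is at most $\delta_B|B_\theta|$. Integration over $\theta$ gives
\begin{align*}
\sum_AR_A\max_{k\in A\cap L_B}v_k\leq\delta_B\sum_{k\in B}v_k\leq2\gamma\|B\|.
\end{align*}
Multiply by $R^*_B/\|B\|$.
\end{IEEEproof}

Consider a Poisson process of unit intensity on $\Omega\times(0,\infty)$. Say that $\Omega'\subseteq\Omega$ is hit by time $\tau$ if $\Omega'\times(0,\tau]$ contains a point of the process. Let $U(\tau)$ be the union of the sets $B$ for which $\Omega_B$ is hit by time $\tau$. Let $Z_B(\tau)$ be the set of $k\in H_B$ for which $\Omega_{B,k}$ is hit by time $\tau$. Then $Z_B(\tau)\subseteq B\cap U(\tau)$. Moreover, the elements of $H_B$ belong to $Z_B(\tau)$ independently, each with probability $1-e^{-\tau\delta_B}$.

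We apply Lemma~\ref{lem:three} with $C_A=A\cup U(\tau_A)$. For $k\in A\setminus U(\tau_A)$, the parent $B$ is drawn with probability $\pi_{k,B}$, independently of the process. There are four cases.

\textit{Case 1: $k\in U(\tau_A)$.} Let both $D_{A,k}$ and its parent be a set $B\ni k$ for which $\Omega_B$ is hit by time $\tau_A$. A given $\Omega_B$ is hit with probability at most $\tau_AR^*_B$. By (\ref{eq:time}), the load on $B$ is at most $2\gamma R^*_B$.

\textit{Case 2: $k\notin U(\tau_A)$ and $k\in L_B$.} Let $D_{A,k}=A\cap L_B$. By (\ref{eq:light}), the load on $B$ is at most $2\gamma R^*_B$.

\textit{Case 3: $k\notin U(\tau_A)$, $k\in H_B$ and $\tau_A\delta_B<1/K$.} Let $D_{A,k}=\{k\}$. By (\ref{eq:eta}), each singleton contributes at most $\eta R^*_B/K$. The load is therefore at most $\eta R^*_B$.

\textit{Case 4: $k\notin U(\tau_A)$, $k\in H_B$ and $\tau_A\delta_B\geq1/K$.} Let $D_{A,k}=Z_B(\tau_A)\cup\{k\}$. Treat each value $\tau$ of $\tau_A$ separately, and write $x=\tau\delta_B$. Since $k\notin U(\tau)$, the outcome $D_{A,k}=D$ requires $Z_B(\tau)=D\setminus\{k\}$. Independence gives
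\begin{align*}
\Pr\{Z_B(\tau)=D\setminus\{k\}\}=\frac{\Pr\{Z_B(\tau)=D\}}{e^x-1}.
\end{align*}
By (\ref{eq:eta}), we have $\pi_{k,B}\sum_{A\ni k,\,\tau_A=\tau}R_A\leq x\eta R^*_B$. Thus, whatever $k$ is, the contribution to $\ell(B,D)$ is at most
\begin{align*}
\eta R^*_B\,\psi(x)\Pr\{Z_B(\tau)=D\},\qquad\text{where }\psi(x)=\frac{x}{e^x-1}.
\end{align*}
Its sum over $D$ is at most $\eta R^*_B\psi(x)$. The values of $x$ lie in a geometric progression of ratio two. At most $\log K+1$ of them are in $[1/K,1)$, where $\psi\leq1$. Since $\psi$ is decreasing, the others contribute at most $\sum_{i\geq0}\psi(2^i)<1$. The load in this case is at most $\eta(\log K+2)R^*_B$.

The total load on $B$ is at most $(4\gamma+\eta\log8K)R^*_B=6\gamma R^*_B$. Lemma~\ref{lem:three} now proves Theorem~\ref{thm:approx}.\hfill$\blacksquare$

\subsection{Symmetry of Order at Least Two}

For $s\geq2$ we convert to a symmetric vector, apply Tian's theorem, and convert back. Call a vector an \emph{$(s,b)$-design} if it is $s$-symmetric, has total rate one, and is supported on sets of cardinality $b$. We regard it as the law of a random set. This set contains any given $T$ with $|T|\leq s$ with the same probability as a uniform $b$-set does.

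\begin{lemma}\label{lem:back}
If $\bR$ is a $(1,b)$-design, then $2\bE_b\to\bR$.
\end{lemma}
\begin{IEEEproof}
Let $U$ be a uniform $(b-1)$-set, and let $C_A=A\cup U$. For $k\in U$, take $D_{A,k}=U$, with a uniform $b$-set containing $U$ as its parent. This puts load at most $\binom Kb^{-1}$ on each $b$-set. For $k\in A\setminus U$, take $U\cup\{k\}$ as both $D_{A,k}$ and its parent. This adds load $\frac bK\binom K{b-1}^{-1}\leq\binom Kb^{-1}$. Apply Lemma~\ref{lem:three}.
\end{IEEEproof}

\begin{lemma}\label{lem:forth}
If $\bR^*$ is an $(s,b)$-design with $s\geq2$, and $\rho=(K/s)^{1/3}$, then $16\rho\,\bR^*\to\bE_b$.
\end{lemma}
\begin{IEEEproof}
Suppose first that $b\leq s\rho$, and let $i=\min(b,s)$. Splitting each set evenly among its $i$-subsets gives $\bE_i$. An up-exchange then gives $(i/b)\bE_b$, and $b/i\leq\rho$.

Suppose next that $b\geq K/(16\rho)$. Each receiver has total rate $b/K$, so a superposition step gives $(b/K)\bE_K$. A transfer step then gives $(b/K)\bE_b$.

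There remains the range $s\rho<b<K/(16\rho)$. Put $a=\lfloor s\rho\rfloor$ and $\mu=ab/K$. Then $s\leq a\leq b\leq K/16$, $a\geq2s\rho/3$ and $\mu\leq s/16$. Let $A'$ be a uniform $a$-set. Let $B'$ be a uniform $a$-subset of a set drawn from $\bR^*$, so that the law of $B'$ is an $(s,a)$-design. We claim that for any fixed $b$-set $B$,
\begin{align}
\Pr\{B'\cap B=T\}\geq\tfrac12\Pr\{A'\cap B=T\},\qquad T\subseteq B,\quad|T|\leq s/2.\label{eq:minor}
\end{align}
To see this, condition on $T\subseteq B'$ and on $T\subseteq A'$, which are events of equal probability. Let $h=s-|T|$, so that $h\geq1$ and $h\geq8\mu$. In the two experiments, the number of further elements of $B$ has the same binomial moments up to order $h$. By the Bonferroni inequalities, the two probabilities that this number is zero differ by at most the $h$th binomial moment. That moment is at most $\mu^h/h!\leq(e/8)^h$. For $A'$, the probability of zero is at least
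\begin{align*}
\left(1-\frac{b}{K-a}\right)^a\geq e^{-2\mu}\geq e^{-h/4}.
\end{align*}
Since $e^{5/4}/8<1/2$, the claim follows.

Let $V\subseteq B$ be a random set that equals $T$ with probability $\frac12\Pr\{A'\cap B=T\}$ for $1\leq|T|\leq s/2$, and is otherwise empty. It has three properties.
\begin{enumerate}
\item[(a)] By (\ref{eq:minor}), $V$ can be coupled to lie inside a set drawn from $\bR^*$.
\item[(b)] Conditioned on containing $k\in B$, it can be coupled to lie inside a uniform $b$-set conditioned on containing $k$. Indeed, given $k\in V$ and $k\in A'$, the sets $V\setminus\{k\}$ and $(A'\cap B)\setminus\{k\}$ are uniform in $B\setminus\{k\}$ given their sizes. The first size is the second conditioned on being at most $s/2-1$, so the two sets can be nested. Then enlarge $A'$ at random to size $b$.
\item[(c)] $\Pr\{k\in V\}\geq a/(3K)$ for $k\in B$. Indeed, Markov's inequality gives $\Pr\{|A'\cap B|>s/2\mid k\in A'\}\leq\mu/\lfloor s/2\rfloor\leq3/16$.
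\end{enumerate}

We now apply Lemma~\ref{lem:three} with target $\bE_b$, regarding $A$ as a uniform $b$-set. Let $\tau=\lfloor2\rho\rfloor$, and draw $B_1,\ldots,B_\tau$ independently from $\bR^*$. Let $U$ be their union and $C_A=A\cup U$. For $k\in U$, take a set $B_i\ni k$ as both $D_{A,k}$ and its parent. This puts load at most $\tau R^*_B$ on $B$.

For $k\in A\setminus U$, draw the parent $B\ni k$ independently, with probability $(K/b)R^*_B$. By (a), choose independent copies $V_i\subseteq B_i\cap B$ of $V$, for $1\leq i\leq\tau$. By (b), choose $V_0\subseteq A\cap B$ with the law of $V$ given $k\in V$, independently of these. Put $D_{A,k}=V_0\cup\cdots\cup V_\tau$.

Let $\tilde V_0,\ldots,\tilde V_\tau$ be independent unconditioned copies of $V$, and let $\tilde D$ be their union. Since $\Pr\{k\in A\}=b/K$, this case yields the parent $B$ and the set $D$ with probability at most
\begin{align*}
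R^*_B\,\frac{\Pr\{\tilde D=D,\ k\in\tilde V_0,\ k\notin\tilde V_1\cup\cdots\cup\tilde V_\tau\}}{\Pr\{k\in V\}}\leq R^*_B\,\frac{3K}{a}\,\frac{\Pr\{\tilde D=D\}}{\tau+1}.
\end{align*}
The inequality uses (c) and the symmetry among the $\tau+1$ copies. Summing over $D$, the total load on $B$ is at most
\begin{align*}
\left(\tau+\frac{3K}{a(\tau+1)}\right)R^*_B\leq\left(2\rho+\frac94\rho\right)R^*_B\leq16\rho R^*_B.
\end{align*}
\end{IEEEproof}

To finish the forward part, let $\bR^*$ and $\bR\in\cC(\bR^*)$ be $s$-symmetric with $s\geq2$. Let $\overline{\bR}^*$ and $\overline{\bR}$ be their averages over all permutations of the receivers. Running the permuted codes side by side shows that $\overline{\bR}$ is in the capacity region of the deterministic channel of $\overline{\bR}^*$. Apply Lemma~\ref{lem:forth} to each cardinality, then Lemma~\ref{lem:tian}, and then Lemma~\ref{lem:back} to each cardinality. This gives
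\begin{align*}
32\rho\,\bR^*\to2\overline{\bR}^*\to2\overline{\bR}\to\bR,
\end{align*}
which is the upper bound in (\ref{eq:main}) for $s\geq2$.\hfill$\blacksquare$

\section{Proof of the Converse Part of Theorem~\ref{thm:main}}

We construct a conversion that keeps a quarter of the total rate. We then construct a submodular function that is small on the sets the conversion consumes and large on the sets it produces. A simpler comparison is given first to illustrate the method.

\subsection{A Reed--Muller Conversion}\label{sec:RM}

Let $q\geq2$ be a power of two, and let $d=q/2$. Choose distinct $\alpha_0,\ldots,\alpha_{d-1}\in\F_q$, and define two disjoint sets of points of the plane $\F_q^2$:
\begin{align*}
\cP=\left(\F_q\setminus\{\alpha_0,\ldots,\alpha_{d-1}\}\right)\times\F_q,\qquad\cM=\{(\alpha_i,\alpha_j):i+j<d\}.
\end{align*}
We have $|\cP|=2d^2$ and $|\cM|=d(d+1)/2\geq|\cP|/4$.

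An \emph{assignment} $\varphi$ gives each receiver one of the $q^2$ nonvertical lines, with repetitions allowed. For a point $z$, let $A_z$ be the set of receivers whose line passes through $z$. Let $\bR^*(\varphi)$ have one unit of rate on $A_z$ for each $z\in\cP$. Let $\bR(\varphi)$ have one unit on $A_z$ for each $z\in\cM$. Units on equal sets are added, and empty sets are ignored.

\begin{lemma}\label{lem:RM}
For every assignment $\varphi$ there is a linear conversion from $\bR^*(\varphi)$ to $\bR(\varphi)$.
\end{lemma}
\begin{IEEEproof}
The polynomial $\prod_{i'<i}(x-\alpha_{i'})\prod_{j'<j}(y-\alpha_{j'})$ has total degree $i+j$. It is nonzero at $(\alpha_{i''},\alpha_{j''})$ exactly when $i''\geq i$ and $j''\geq j$. By triangular interpolation, any message symbols indexed by $\cM$ are the values of a polynomial $G$ of total degree less than $d$, which depends linearly on them. For $z\in\cP$, send $G(z)$ to the set $A_z$.

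On a nonvertical line, $G$ is a polynomial in $x$ of degree less than $d$. The line contains $d$ points of $\cP$, with distinct first coordinates. Each receiver therefore recovers $G$ on its whole line, including the points of $\cM$ on it.
\end{IEEEproof}

In this code a receiver's symbols depend on many messages that it cannot decode. Their contributions cancel in the interpolation.

For the simpler comparison, take $K=q^2$ and use every line once. Suppose that each message is coded separately, as in \cite{Tian}. This means that $W_A$ occupies a share $c_{B,A}$ of the rate on $B$, where $\sum_Ac_{B,A}\leq P_B$ and $\sum_{B\ni k}c_{B,A}\geq Q_A$ for $k\in A$. Let $f_0(T)=\max_{z\in\cM}|T\cap A_z|$. Summing over $k\in A\cap A_z$ for the best $z$ gives $Q_Af_0(A)\leq\sum_Bc_{B,A}f_0(B)$. So separate coding never increases the sum of the rates weighted by $f_0$. But $f_0(A_z)\leq1$ for $z\in\cP$, while $f_0(A_z)=q$ for $z\in\cM$. Separate coding thus loses a factor of at least $\sqrt K/4$.

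To treat superposition steps we need a submodular weight in place of $f_0$. This calls for sets with much smaller overlaps.

\subsection{Random Assignments}

Put
\begin{align*}
m=\lceil\log K\rceil,\qquad\kappa=8(s+1)m,\qquad t=2\kappa m,\qquad g=\frac1{2m}\left(\frac K{s+1}\right)^{1/3},
\end{align*}
so that $K=\kappa m^2g^3$. We must prove $\Gamma(K,s)\geq g/64$. Since $\Gamma(K,s)\geq1$, we may assume $g\geq64$, and then $K\geq2^{21}$. Let $q$ be the power of two in $[2mg^2,4mg^2)$, and let $b=K/q$. Then $q\leq K$ and
\begin{align}
tg/8<b\leq tg/4.\label{eq:b}
\end{align}

Draw $N=K^{2s+5}$ assignments $\varphi_1,\ldots,\varphi_N$, with all $NK$ lines independent and uniform. The following lemma is proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:design}
With probability at least $1/2$, there are weights $w_i\geq0$ with sum one such that both
\begin{align}
\bR^*=\sum_iw_i\bR^*(\varphi_i)\qquad\text{and}\qquad\bR=\sum_iw_i\bR(\varphi_i)\label{eq:mix}
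\end{align}
are $s$-symmetric.
\end{lemma}

Let $\cZ=\cI_N\times\F_q^2$. From now on $A_z$, for $z\in\cZ$, denotes the receiver set of the indicated point under the indicated assignment. For $J\subseteq\cZ$, define the union and the \emph{overlap}
\begin{align*}
A_J=\bigcup_{z\in J}A_z,\qquad\omega(J)=\sum_{z\in J}|A_z|-|A_J|.
\end{align*}

\begin{lemma}\label{lem:sparse}
With probability more than $1/2$, we have $|A_z|\geq b/2$ for all $z\in\cZ$, and $\omega(J)\leq t|J|/2$ for all $J\subseteq\cZ$ with $|J|\leq g$.
\end{lemma}
\begin{IEEEproof}
Note that $|\cZ|\leq K^{2s+7}\leq2^\kappa/K$. Each $|A_z|$ is binomial with mean $b$, and $b/8\geq\kappa$ by (\ref{eq:b}). By the Chernoff bound, the first assertion fails with probability at most $|\cZ|e^{-b/8}\leq1/K$.

Let $\nu(J)$ be the number of receivers that belong to $A_z$ for at least two $z\in J$. For distinct $z,z'$, a given receiver lies in $A_z\cap A_{z'}$ with probability at most $q^{-2}$. Within one assignment this holds because two points determine a line, and across assignments it holds by independence. Different receivers are independent. Hence, for $1\leq j=|J|\leq g$,
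\begin{align*}
\Pr\{\nu(J)\geq\kappa j\}\leq\binom K{\kappa j}\left(\frac{j^2}{2q^2}\right)^{\kappa j}\leq\left(\frac{eKj}{2\kappa q^2}\right)^{\kappa j}\leq\left(\frac e8\right)^{\kappa j}\leq2^{-\kappa j}.
\end{align*}
There are at most $|\cZ|^j$ such sets. So, except with probability at most $\sum_{j\geq1}K^{-j}=1/(K-1)$,
\begin{align}
\nu(J)\leq\kappa|J|\qquad\text{whenever }|J|\leq g.\label{eq:nu}
\end{align}

It remains to pass from $\nu$ to $\omega$, which counts a receiver lying in $i\geq1$ of the sets $i-1$ times. Assume (\ref{eq:nu}), and fix $J$ with $1\leq j=|J|\leq g$. Let $J_x$ retain each element of $J$ independently with probability $x$. A receiver lying in $i$ of the sets is counted by $\nu(J_x)$ with probability $\sum_{r=2}^i(r-1)x^2(1-x)^{r-2}$. Dividing by $x^2$ and integrating over $[0,1]$ gives $i-1$. Therefore
\begin{align*}
\omega(J)=\int_0^1\frac{\mathbb{E}\,\nu(J_x)}{x^2}\,dx.
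\end{align*}
Applying (\ref{eq:nu}) to $J_x$ gives $\mathbb{E}\,\nu(J_x)\leq\kappa jx$. Applying it to the pairs in $J$ gives $\mathbb{E}\,\nu(J_x)\leq\kappa j^2x^2$. Use the second bound for $x<1/j$ and the first for $x\geq1/j$. This yields $\omega(J)\leq\kappa j(1+\ln j)\leq\kappa mj=tj/2$.
\end{IEEEproof}

Fix assignments and weights for which the conclusions of Lemmas~\ref{lem:design} and \ref{lem:sparse} both hold.

\subsection{A Submodular Weight}

The construction below uses the truncation idea of \cite{BH}. Call $J$ \emph{admissible} if $J\subseteq\cI_N\times\cP$ and $|J|\leq g/2$. For $T\subseteq\cI_K$, let
\begin{align}
F(J,T)&=|T\setminus A_J|+t|J|-\omega(J)=|T\cup A_J|-\sum_{z\in J}(|A_z|-t),\label{eq:F}\\
f(T)&=\min\Big\{b/2,\ \min_{J\text{ admissible}}F(J,T)\Big\}.\notag
\end{align}

\begin{lemma}\label{lem:f}
The function $f$ is nondecreasing and submodular, and $f(\emptyset)=0$. Moreover, $f(A_z)\leq t$ for $z\in\cI_N\times\cP$, and $f(A_z)=b/2$ for $z\in\cI_N\times\cM$.
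\end{lemma}
\begin{IEEEproof}
Monotonicity is clear. Lemma~\ref{lem:sparse} gives $F(J,T)\geq t|J|/2$ for admissible $J$. Together with $F(\emptyset,\emptyset)=0$, this shows $f(\emptyset)=0$.

We next show that $f(T\cup T')+f(T\cap T')\leq f(T)+f(T')$. If $f(T)=b/2$, this follows from $f(T\cup T')\leq b/2$ and monotonicity. The case $f(T')=b/2$ is the same. Otherwise, let $J$ and $J'$ attain the two minima. Each has size less than $b/t\leq g/4$, so $J\cup J'$ and $J\cap J'$ are admissible. The union of $T\cup A_J$ and $T'\cup A_{J'}$ equals $(T\cup T')\cup A_{J\cup J'}$, and their intersection contains $(T\cap T')\cup A_{J\cap J'}$. The last expression in (\ref{eq:F}) therefore gives
\begin{align*}
F(J\cup J',T\cup T')+F(J\cap J',T\cap T')\leq F(J,T)+F(J',T'),
\end{align*}
which proves submodularity.

For $z\in\cI_N\times\cP$, we have $f(A_z)\leq F(\{z\},A_z)=t$. Now let $z\in\cI_N\times\cM$, and let $J$ be admissible and nonempty. Then $z\notin J$ and $|J|+1\leq g$, so
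\begin{align*}
F(J,A_z)=|A_z|+t|J|-\omega(J\cup\{z\})\geq|A_z|+t|J|-\frac t2(|J|+1)\geq|A_z|.
\end{align*}
Also $F(\emptyset,A_z)=|A_z|$. Since $|A_z|\geq b/2$, we obtain $f(A_z)=b/2$.
\end{IEEEproof}

\subsection{Proof of the Lower Bound}

The vectors in (\ref{eq:mix}) are $s$-symmetric. By Lemmas~\ref{lem:RM} and \ref{lem:oper}(i), they satisfy $\bR\in\cC(\bR^*)$. If $\bR\in\lambda\cS(\bR^*)$, then Lemmas~\ref{lem:inv} and \ref{lem:f} give
\begin{align}
|\cM|\,\frac b2=\sum_AR_Af(A)\leq\lambda\sum_BR^*_Bf(B)\leq\lambda|\cP|\,t.\label{eq:final}
\end{align}
By (\ref{eq:b}), it follows that $\lambda\geq b/(8t)>g/64$. This completes the proof of Theorem~\ref{thm:main}.\hfill$\blacksquare$

Borrowing rate and returning it afterwards, as a block Markov scheme can do, does not help. If $\lambda\bR^*+\bP\to\bR+\bP$ for some rate vector $\bP$, then the terms in $\bP$ cancel in Lemma~\ref{lem:inv}, and (\ref{eq:final}) still holds.

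\section{Conclusion}

Rate transfer and erasure coding are exactly optimal under full symmetry. Under symmetry of order $s$, the larger class of all transfer and superposition steps loses a worst-case factor $(K/(s+1))^{1/3}$, up to logarithms. An optimality theorem for these operations therefore needs $s=\Omega(K/\log^3K)$, even if a constant factor is conceded. For smaller $s$, a tight inner bound must use codes that leave interference undecoded.

We have not determined the logarithmic factors in (\ref{eq:main}), or the least $s$ for which $\Gamma(K,s)=1$.

\appendices

\section{Operational Meaning of the Steps}\label{app:steps}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:oper}]
(i) Take a reliable channel code of length $n$ with rates slightly below $\sum_iw_i\bP_i$, and cut its messages into field symbols. Apply slightly fewer than $nw_i/\log q_i$ copies of the $i$th conversion, where $q_i$ is its field size. Add to every encoded symbol an independent uniform offset known to all terminals. The inputs of the channel code are then independent and uniform. So the error probability, averaged over the offsets, is at most that of the channel code, and some fixed choice of offsets does at least as well. Finally, use the fact that $\cC_p$ is closed.

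(ii) A transfer step is carried out by splitting and relabeling messages. For a superposition step from $\bP$ to $\bQ$, take $\lceil nP_B\rceil$ symbols for each $B$ and $\lfloor nQ_A\rfloor$ message symbols for each $A$. Let each symbol for $B$ be a linear combination, with indeterminate coefficients, of the message symbols with $A\supseteq B$. Receiver $k$ then sees only its own messages. The numbers $r^k_{B,A}$ verify Hall's condition, so its message symbols can be matched to distinct received symbols in which they occur. Hence its decoding matrix has a minor of full column size that is a nonzero polynomial.

Over a large enough field, the coefficients can be chosen so that all $K$ of these minors are nonzero. This is a linear conversion. By (i), letting $n\to\infty$, we get $\bQ\in\cC(\bP)$. Thus each $\cC_p$ is closed under steps and under limits, which proves (ii).

(iii) Since the messages are independent, $H(X_B\mid\mathcal{G})$ is a nonnegative submodular function of the set $\mathcal{G}$ of messages. In particular,
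\begin{align*}
H(X_B\mid\mathcal{G}\cap\mathcal{G}')\leq H(X_B\mid\mathcal{G})+H(X_B\mid\mathcal{G}').
\end{align*}
Intersecting the sets $\cW_k$ over $k\in B$ gives $H(X_B\mid W_A,A\supseteq B)=o(n)$. Let $\mathcal{F}$ be a family of sets containing $k$. Let $\mathcal{F}'$ consist of the sets $B\ni k$ that are contained in a member of $\mathcal{F}$. By Fano's inequality,
\begin{align*}
n\sum_{A\in\mathcal{F}}Q_A\leq H(Y_k\mid W_A,A\notin\mathcal{F})+o(n)\leq n\sum_{B\in\mathcal{F}'}P_B+o(n).
\end{align*}
By the max-flow min-cut theorem, these inequalities imply the existence of the numbers $r^k_{B,A}$.
\end{IEEEproof}

\section{Proofs of Lemmas~\ref{lem:weights} and \ref{lem:design}}\label{app:lemmas}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:weights}]
For a positive vector $u$, let $\Phi(u)=\sum_AR_A\|A\|$ and $\Phi^*(u)=\sum_BR^*_B\|B\|$. Let $T$ contain each $k$ independently with probability $1-e^{-\theta u_k}$. It meets $A$ with probability $1-e^{-\theta\|A\|^2}$, and
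\begin{align*}
\|A\|=\frac1{2\sqrt\pi}\int_0^\infty\left(1-e^{-\theta\|A\|^2}\right)\theta^{-3/2}\,d\theta.
\end{align*}
Averaging (\ref{eq:cut}) over $T$ and integrating over $\theta$ gives $\Phi\leq\Phi^*$.

Consider $\Psi(u)=\Phi(u)-2\Phi^*(u)+\frac12\sum_k\ln u_k$. Every receiver lies in a set with $R^*_B>0$. Hence, for some $\epsilon>0$,
\begin{align*}
\Psi(u)\leq\sum_k\left(\tfrac12\ln u_k-\epsilon\sqrt{u_k}\right).
\end{align*}
Each summand is bounded above and tends to $-\infty$ at $0$ and at $\infty$. So $\Psi$ attains its maximum at a positive vector $u$. At this vector, put
\begin{align*}
x_k=\sum_{B\ni k}\frac{R^*_Bu_k}{\|B\|},\qquad y_k=\sum_{A\ni k}\frac{R_Au_k}{\|A\|}.
\end{align*}
The condition $\partial\Psi/\partial u_k=0$ reads $2x_k=y_k+1$. Thus $x_k\geq1/2$ and $y_k\leq2x_k$. The choice $v_k=u_k/x_k$ then gives $v_k\leq2u_k$ and the first two relations. Summing over $k$ gives $\Phi+K=2\Phi^*\geq2\Phi$, which is the third.
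\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:design}]
We follow the method of \cite{AL}. For an assignment $\varphi$, form the sums (\ref{eq:moment}) for both $\bR^*(\varphi)$ and $\bR(\varphi)$. From each sum subtract its average over the sets $T$ of the same size, and collect the results in a vector $\boldsymbol{x}(\varphi)$. Its dimension is at most $2K(K^s+1)$, which is less than $d_0=5K^{s+1}$. The vectors (\ref{eq:mix}) are $s$-symmetric exactly when $\sum_iw_i\boldsymbol{x}(\varphi_i)=0$.

Fix $\varphi$ and a closed half-space containing the origin. The average of $\boldsymbol{x}$ over all relabelings of the receivers in $\varphi$ is zero. By Carath\'eodory's theorem, some convex combination of at most $d_0$ of these relabelings already gives zero. It still gives zero after a common, uniformly random permutation is applied to them, so at least one of them then lies in the half-space. Each of them is now a uniform relabeling of $\varphi$. A uniform relabeling therefore lies in the half-space with probability at least $1/d_0$. Averaging over $\varphi$, the same is true of a random assignment.

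By Sauer's lemma, half-spaces cut out at most $(q^{2K}+1)^{d_0}\leq K^{3Kd_0}$ different sets of assignments. Since $N\geq K^2d_0^2$, the probability that some closed half-space containing the origin misses all the $\boldsymbol{x}(\varphi_i)$ is at most
\begin{align*}
K^{3Kd_0}e^{-N/d_0}\leq\exp\{-Kd_0(K-3\ln K)\}<1/2.
\end{align*}
If there is no such half-space, the origin lies in the convex hull of the $\boldsymbol{x}(\varphi_i)$, as required.
\end{IEEEproof}

\end{document}
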